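# Steepness of Objective Functions for Balance in Traffic Engineering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how steep a convex, increasing link cost must be to give *balanced* solutions of the multi-commodity flow problem for all capacities and demands. The objective is the capacity-weighted sum of the link costs, and its minimisers must have utilisation at most $\ell+\epsilon$ whenever utilisation $\ell$ is achievable. For $n$-node networks whose links have equal capacity in both directions, the least possible ratio between the slopes at $\ell+\epsilon$ and at $\ell$ is
$$2^{\Theta\left(n\min\left\{n,\sqrt{\log(2+\ell/\epsilon)}\right\}\right)}.$$
For general directed networks it is $2^{\Theta(n^2)}$, however large $\epsilon$ is. Both bounds are attained by the two-piece cost of Alonso et al., once its breakpoint is moved from $\ell$ to $\ell+\epsilon$.

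## 1 Introduction

A common way to route traffic in an IP network is to charge each link a convex function of its utilisation, weighted by its capacity, and to minimise the total charge [1, 5]. The function is made steep at high utilisation, so that traffic leaves a link before it becomes congested.

Alonso, Abrahamsson, Ahlgren, Andersson and Kreuger [1] proved a guarantee for this method. Their cost has slope 1 up to a level $\ell$ and slope $\lambda$ beyond it. If utilisation $\ell$ is achievable and $\lambda\ge 1+V^2/(v\delta\epsilon)$, every minimiser has utilisation at most $\ell+\epsilon$. Here $v$ and $V$ are the extreme values of the total load and $\delta$ is the least capacity, so the slope depends on the instance.

In this report we ask how far that guarantee can be improved when the cost is fixed before the capacities and demands are known. Call a network *duplex* if each link has a reverse link of the same capacity, and put $\mu=\log_2(2+\ell/\epsilon)$. For networks with $n\ge 69$ nodes we prove that the following ratios of slopes are necessary and sufficient.

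| Link cost | Duplex networks | Directed networks |
|---|---|---|
| The cost of [1] | $2^{\Theta(n^2)}$ | $2^{\Theta(n^2)}$ |
| The best convex, strictly increasing cost | $2^{\Theta(n\min\{n,\sqrt\mu\})}$ | $2^{\Theta(n^2)}$ |

The implied constants are absolute. The main result is the lower left entry. It shows that a fixed relative tolerance reduces the exponent from $n^2$ to $n$ in duplex networks, whereas no tolerance does so in directed ones. These are worst-case statements, and our examples have capacities of very different sizes. For comparable capacities the bound of [1] can be much smaller.

It is classical that a penalty steeper than the optimal dual prices is exact [3], and our $2^{O(n^2)}$ upper bound is a standard determinant estimate of those prices. Exponential growth of edge lengths was found by Lin, Roughgarden, Tardos and Walkover [7] for selfish routing, and by Bernstein, Bodwin and Wein [2] and Wang and Wein [11] for weights that preserve shortest paths. The strongest such result known to us is the $2^{\Omega(n^2)}$ bound of P. Lin [8] for directed graphs. These constructions do not provide a second routing with a prescribed margin on the congested links, which is what a lower bound with tolerance $\epsilon$ requires. Theorem 1 shows that such a margin can change the answer. We know of no earlier capacity-independent bounds that account for it.

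Section 2 sets up the flow problem. Section 3 contains the definitions and the building blocks of the proofs. The upper and lower bounds are proved in Section 4.

## 2 Formulation of the multi-commodity flow problem

We use the model of [1]. A network is a directed graph $G=(N,E)$ with $n$ nodes, no parallel edges, capacities $k_e>0$ and demands $D(s,t)\ge0$. It is *duplex* if every edge $e$ has a reverse edge $\bar e$ with $k_{\bar e}=k_e$. The demands of a duplex network need not be symmetric.

A *routing* is a non-negative vector $y=(y^t_e)$ satisfying
$$\sum_{e\text{ leaving }s}y^t_e-\sum_{e\text{ entering }s}y^t_e=D(s,t)\qquad\text{for all }s\ne t .$$
No capacity constraints are imposed. Every routing is a sum of flows on paths that meet the demands and flows on cycles. The *load* of $e$ is $Y_e=\sum_t y_e^t$, and its *utilisation* is $u(y,e)=Y_e/k_e$. Loads of routings $x,z$ are written $X_e,Z_e$. A routing is more *efficient* the smaller its total load $f(y)=\sum_eY_e$ is.

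## 3 Preliminaries

Let $\mathcal E=(E_1,\dots,E_m)$ be a partition of $E$, and let $\mathcal L=(\ell_1,\dots,\ell_m)$ be positive levels. A routing $y$ is $(\mathcal L,\mathcal E)$-*balanced* if $u(y,e)\le\ell_i$ for all $i$ and all $e\in E_i$. We write $\mathcal L+\epsilon$ for the levels $\ell_i+\epsilon$. When $m=1$ we say $\ell$-*balanced*.

A *link cost function* is a convex, strictly increasing function $C:[0,\infty)\to\mathbb R$. Its one-sided derivatives are $C'_-$ and $C'_+$. Given link cost functions $C_1,\dots,C_m$, a *solution* is a routing that minimises
$$F(y)=\sum_{i=1}^m\sum_{e\in E_i}k_e\,C_i(u(y,e)).$$
The cost of [1] is $C^{\ell,\lambda}(U)=U+(\lambda-1)\max\{U-\ell,0\}$.

For $m=1$ and given $\ell,\epsilon>0$, the *steepness* of $C$ is
$$\sigma(C)=C'_+(\ell+\epsilon)\,/\,C'_-(\ell).$$
Both $C^{\ell,\lambda}$ and $C^{\ell+\epsilon,\lambda}$ have steepness $\lambda$. We say that $C$ *fails* on a network if an $\ell$-balanced routing exists but no solution is $(\ell+\epsilon)$-balanced.

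A *distance* on a finite set is a non-negative function $d$ on ordered pairs that vanishes on the diagonal and satisfies the triangle inequality. It need not be symmetric. The *excess* of a triple $(p,q,r)$ is $d(p,q)+d(q,r)-d(p,r)$, and the triple is *tight* if its excess is zero. A distance $d'$ *follows* $d$ if every $d$-tight triple is $d'$-tight. In that case $d'$ is additive along every $d$-shortest path.

**Lemma 1.** *Let $d$ be a distance on at most $h$ points and let $\eta\ge0$. There is a distance $d'$ with $|d'-d|\le 2^{h^2}\eta$ that vanishes on all pairs with $d\le\eta$ and is tight on all triples of $d$-excess at most $\eta$. If $d$ is symmetric, $d'$ can be taken symmetric.*

*Proof.* We use a theorem of Cook, Gerards, Schrijver and Tardos [4, Theorem 5]. Let $A$ be an integer matrix with $H$ columns and all subdeterminants at most $\Delta$ in absolute value. If $Az\le b'$ is feasible, then each point satisfying $Az\le b$ is within $H\Delta\|b-b'\|_\infty$, in the maximum norm, of a point satisfying $Az\le b'$.

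The distance axioms and the required equalities form a system $Ad'\le0$ in $H\le h(h-1)$ unknowns. It is satisfied by $0$, and every entry of $Ad$ is at most $\eta$. Each row has at most three non-zero entries, all $\pm1$, so $\Delta\le3^{H/2}$ by Hadamard's inequality. Finally, $H3^{H/2}\le2^{h^2}$. In the symmetric case, average $d'$ with its transpose. ∎

The lower bounds come from the following objects. For $\alpha\ge1$, an $\alpha$-*trap* is a directed or undirected graph with edge lengths $w_e\ge1$, together with two path flows $x,y$ meeting the same demands, such that

- $x$ uses only shortest paths, and
- $\alpha Y_e<X_e$ whenever $w_e>1$.

Its *height* is $\max_ew_e$.

**Lemma 2.** *If a $(1+\epsilon/\ell)$-trap has height greater than $\sigma(C)$, then $C$ fails on a network with the same graph. An undirected trap gives a duplex network with symmetric demands. For $C=C^{\ell,\lambda}$, the edges with $1<w_e\le\lambda$ need only satisfy $Y_e<X_e$.*

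*Proof.* In the undirected case, take each edge and each path in both directions, and make the choices below symmetrically.

Let $e^*$ be a longest edge. Choose $U_0\in(0,\ell)$ so close to $\ell$ that $\kappa=C'_+(U_0)$ satisfies $\kappa w_{e^*}>C'_+(\ell+\epsilon)$. Choose $b>\ell+\epsilon$ such that $bY_e\le\ell X_e$ whenever $w_e>1$. Let $U_e$ maximise $\kappa w_eU-C(U)$ over $[0,b]$. We can take $U_e\ge U_0$, with equality when $w_e=1$.

An edge of length 1 is a shortest path. Add a demand between its ends, routed on that edge in both $x$ and $y$, and make it so large that $U_0Y_e<\ell X_e$. Now set $k_e=X_e/U_e$ for all $e$. Then $u(y,e)=U_eY_e/X_e\le\ell$, so $y$ is $\ell$-balanced.

Let $z$ be any $(\ell+\epsilon)$-balanced routing. By the choice of $U_e$,
$$k_e\big(C(u(z,e))-C(U_e)\big)\ge\kappa w_e(Z_e-X_e).$$
This is strict for $e^*$, because $\kappa w_{e^*}U-C(U)$ is still increasing at $\ell+\epsilon$. Since $x$ uses shortest paths, the right-hand sides have a non-negative sum. Hence $F(z)>F(x)$, and $z$ is not a solution.

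For $C^{\ell,\lambda}$ we have $\kappa=1$ and can take $U_e=\ell$ when $1<w_e\le\lambda$. Those edges then need no condition involving $b$. ∎

We build undirected traps from parts. An $\alpha$-*stage* is an undirected graph with positive edge lengths, two edges called the *input* and the *output*, and two path flows $x,y$ meeting the same demands, such that

- the input, the output and all paths of $x$ are shortest paths,
- no edge is shorter than half the input, and
- $\alpha Y_e<X_e$ for every edge except the input.

Its *gain* is the length of the output divided by that of the input.

**Lemma 3.** *From $\alpha$-stages with $n_1,\dots,n_J$ nodes and gains $g_1,\dots,g_J>1$ one obtains an undirected $\alpha$-trap with $3+\sum_i(n_i-2)$ nodes and height at least $2\prod_ig_i$.*

*Proof.* Start with a triangle with lengths $1,1,2$. Let $x$ send one unit over the long edge, and let $y$ send it over the other two. Regard the long edge as the current output.

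Scale the next stage so that its input is as long as the current output, and identify these two edges. The new edges have length at least 1. The two graphs share just two nodes, whose distance is the same in both, so shortest paths in either graph remain shortest. Add the flows of the stage, multiplied by a positive number small enough to preserve the strict inequality on the shared edge. Repeat with the remaining stages. ∎

If the stages have different values of $\alpha$, the same proof gives each edge the inequality of the stage in which it was created.

Our first stage is the *doubler*. Similar chains of doubling blocks appear in [2] and [8, Appendix B.2]. The doubler has input $vv'$ of length 2 and output $qq'$ of length 4. Its other edges have length 1: they are $vp_i$ and $v'p_i$ for $i=1,\dots,4$, and $qp_1,qp_2,q'p_3,q'p_4$. The flows are as follows.

| Volume | Path of $x$ | Path of $y$ |
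|---|---|---|
| $1$ for each $i$ | $v\,p_i\,v'$ | $v\,v'$ |
| $\theta$ | $p_1\,q\,p_2$ | $p_1\,v\,p_2$ |
| $\theta$ | $p_3\,q'\,p_4$ | $p_3\,v\,p_4$ |
| $\theta^2$ | $q\,q'$ | $q\,p_1\,v\,p_3\,q'$ |

For any $\alpha$, a small enough $\theta>0$ makes this an $\alpha$-stage with eight nodes and gain 2.

Our second stage has a much larger gain, but $\alpha$ close to 1. Its flows come from duality. Say that a pair $vv'$ *controls* a metric $d$ if the only symmetric distance that follows $d$ and vanishes on $vv'$ is zero.

**Lemma 4.** *Suppose that $vv'$ controls a metric $d$ on $h$ points, and let $\kappa=h^{-3}2^{-h^2}$. The complete graph with lengths $d$ carries path flows $x,y$ meeting the same demands, such that $x$ uses shortest paths and $(1+\kappa)Y_e<X_e$ for all $e\ne vv'$.*

*Proof.* Let $x$ send one unit over each edge and one unit over each shortest path with two edges. This defines the demands $D$, and $\sum_eX_e\le h^3$.

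It suffices to route $D$ within capacities $(1-\kappa)X_e$, with no limit on $vv'$. By the duality criterion for multi-commodity flows [6, 9], this is possible if
$$\sum D(s,t)\,d'(s,t)\le(1-\kappa)\sum_eX_ew'_e \tag{1}$$
for all lengths $w'\ge0$ with $w'_{vv'}=0$, where $d'$ is the shortest-path distance of $w'$.

Let $\eta$ be the largest $d'$-excess of a $d$-tight triple. Lemma 1, applied to $d'$, gives a symmetric distance that follows $d$ and vanishes on $vv'$. That distance is zero, so $d'\le2^{h^2}\eta$ and hence $\eta\ge\kappa\sum_eX_ed'(e)$. By the definition of $x$, the left side of (1) is at most $\sum_eX_ed'(e)-\eta$. Since $d'(e)\le w'_e$, (1) follows. ∎

**Lemma 5.** *There is a constant $K\ge2$ such that, for every integer $s\ge2$, there is a $(1+2^{-Ks^2})$-stage with at most $Ks$ nodes and gain $2^{s(s-1)}$. None of its edges is longer than $Ks^2$ times the output.*

*Proof.* Steps 1–3 give an undirected version of the doubling array of [8, Section 2.2 and Appendix A.1]; three additive coordinates are also used in [11]. Step 4 makes one pair control the whole metric, so that Lemma 4 applies.

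*Step 1: the array.* Take row nodes $a_i,b_i,c_i$ and column nodes $z_j^0,z_j^1,z_j^2$ for $1\le i,j\le s$. Order the cells $(i,j)$ down the first column, up the second, and so on. Each cell has a value $\Delta$. The first value is $2^{-s(s-1)-1}$. The value doubles at each move within a column and is unchanged at a move to the next column, so the last value is $1/2$.

Let $M=100s^2$. Join each node $r$ of row $i$ to each node $z$ of column $j$ by an edge of length $M+2ij+\pi(r,z)$. Omitting subscripts within a cell, $\pi$ is given by
$$\begin{array}{c|ccc}&z^0&z^1&z^2\\\hline a&0&\Delta&0\\ b&0&0&-\Delta\\ c&0&\Delta&-\Delta\end{array}$$
Call a rectangle $(r,r';z,z')$ *flat* for a function $g$ if $g(r,z)-g(r,z')=g(r',z)-g(r',z')$. The following rectangles are flat for $\pi$. In every cell we have
$$(c,a;z^1,z^0),\quad(c,b;z^0,z^2),\quad(a,b;z^1,z^2).\tag{2}$$
If the next cell is in the same column, with row nodes $\hat a,\hat b,\hat c$, we have
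$$(a,\hat a;z^0,z^2),\quad(b,\hat b;z^1,z^0),\quad(c,\hat a;z^1,z^2).\tag{3}$$
If it is in the next column, with column nodes $\hat z^0,\hat z^1,\hat z^2$, we have
$$(a,b;z^0,\hat z^0),\quad(a,b;z^1,\hat z^1).\tag{4}$$

Suppose that all these rectangles are flat for a symmetric distance $d'$. In a given cell put
$$\varphi(r)=d'(r,z^1)-d'(r,z^0),\qquad\psi(r)=d'(r,z^0)-d'(r,z^2),\qquad\Delta'=\varphi(a)-\varphi(b).$$
By (2), $\varphi(c)=\varphi(a)$, $\psi(c)=\psi(b)$ and $\psi(b)-\psi(a)=\Delta'$. Then (3) gives
$$\varphi(\hat a)-\varphi(\hat b)=\varphi(c)+\psi(c)-\psi(a)-\varphi(b)=2\Delta'.$$
By (4), $\Delta'$ is unchanged at a move to the next column. Thus $\Delta'$ vanishes in the last cell if it vanishes in the first.

*Step 2: forcing flatness.* All edges in Steps 1–3 have length within $4s^2$ of $M$, apart from two short edges in Step 3 that join new nodes. In this step it is therefore enough to compare paths with two edges.

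The lists (2) and (3) contain six types of rectangle. To such a rectangle $(r,r';z,z')$ at cell $(i,j)$ assign a node $o$, labelled by the type, the sum $i+j$ and the residue of $j$ modulo 3. Rectangles with the same label share their node, so fewer than $36s$ nodes are needed. Join $o$ to each $\zeta\in\{z,z'\}$ by an edge of length
$$M+j^2-2(i+j)j-\pi(r,\zeta).$$
The node $o$ serves at most one rectangle in each column, and the columns it serves are congruent modulo 3.

Let $r^*\in\{r,r'\}$ lie in row $i^*$, so that $|i^*-i|\le1$. A two-edge path from $r^*$ to $o$ through column $j^*$ has length within 1 of
$$2M-(i+j-i^*)^2+(j^*-j+i^*-i)^2 .$$
The last square is at most 1 if $j^*=j$, and at least 4 otherwise. The paths $r^*zo$ and $r^*z'o$ have equal length, since the rectangle is flat for $\pi$. Hence both are shortest. Any symmetric $d'$ that follows the graph metric therefore satisfies
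$$d'(r^*,z)-d'(r^*,z')=d'(z',o)-d'(z,o)$$
for both choices of $r^*$. So the rectangle is flat for $d'$.

Give each of the $2(s-1)$ rectangles $(a,b;z,\hat z)$ in (4) a node $o$ of its own. Join it to $a$ and $b$ by edges of lengths $M-\pi(a,z)$ and $M-\pi(b,z)$. The paths $zao$, $zbo$, $\hat zao$ and $\hat zbo$ are all shortest, so these rectangles too are flat for $d'$.

*Step 3: input and output.* At the first cell, and again at the last, add two nodes $v,v'$ and edges of lengths
$$w_{vv'}=\Delta/2,\quad w_{vz^0}=M+\Delta/2,\quad w_{vz^1}=M-\Delta/2,\quad w_{v'z^0}=w_{v'z^1}=M .$$
The paths $az^0v$, $az^1v$, $bz^0v'$, $bz^1v'$, $z^0v'v$ and $z^1vv'$ are shortest. For $d'$ as above this gives
$$\Delta'=\big(d'(v,z^0)-d'(v,z^1)\big)-\big(d'(v',z^0)-d'(v',z^1)\big)=2d'(v,v').$$
The first edge $vv'$ will be the input and the second the output. Their lengths are $2^{-s(s-1)}/4$ and $1/4$. Call the graph built so far $G_0$. We have shown that a symmetric distance that follows its metric and vanishes on the input also vanishes on the output.

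*Step 4: control.* The diameter of $G_0$ is $O(s^2)$. Attach a chain of doublers to the output, as in Lemma 3, until the last output $qq'$ has length $2R$ with $R$ at least that diameter. This takes $O(\log s)$ doublers. Then join both $q$ and $q'$ to every node of $G_0$ by edges of length $R$. Let $d$ be the resulting metric.

Shortest paths of length at most $R$ remain shortest after these last edges are added. They include those of $G_0$, and the paths $vp_iv'$, $p_1qp_2$ and $p_3q'p_4$ of each doubler. The ends of the last output were already at distance at least $R$ from $G_0$, so their distance is still $2R$. Every node of $G_0$ now lies on a shortest path between them.

Let $d'$ be symmetric, follow $d$ and vanish on the input. Then it vanishes on the output of $G_0$. The paths just listed show that it vanishes on each doubler in turn, and so on the last output. Hence it vanishes everywhere. The input therefore controls $d$.

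The metric $d$ has $O(s)$ points and diameter $O(s^2)$, and the input is a closest pair. Lemma 4 turns its complete graph into the required stage, with the input and output of Step 3. ∎

## 4 The results

Throughout this section $\ell=\max_i\ell_i$ and, for $\epsilon>0$,
$$\mu=\log_2(2+\ell/\epsilon),\qquad\nu=\min\{n,\sqrt\mu\}.$$

**Theorem 1.** *Let $\epsilon\ge0$, and let the link cost functions satisfy*
$$(C_i)'_-(\ell_i+\epsilon/2)\le1\quad\text{and}\quad(C_i)'_+(\ell_i+\epsilon)\ge\lambda\qquad(1\le i\le m).$$
*Suppose that an $(\mathcal L,\mathcal E)$-balanced routing exists, and that either*

1. *$\lambda>2^{n^2}$, or*
2. *the network is duplex, $\epsilon>0$ and $\lambda\ge2^{36n\sqrt\mu}$.*

*Then every solution is $(\mathcal L+\epsilon,\mathcal E)$-balanced.*

*Proof.* Let $x$ be a solution and $y$ an $(\mathcal L,\mathcal E)$-balanced routing without cycle flows. By the optimality conditions for convex programs, $x$ uses only shortest paths for some lengths $w_e\ge0$, where $w_e$ is a subgradient of $C_i$ at $u(x,e)$ for $e\in E_i$. Let $d$ be the shortest-path distance, giving unreachable pairs a common value larger than all the others.

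Call $e\in E_i$ *overloaded* if $u(x,e)>\ell_i+\epsilon$. We have $d(e)\le w_e$, with equality if $X_e>0$. The assumptions on $C_i$ therefore give
$$d(e)>1\ \Longrightarrow\ X_e-Y_e\ge\epsilon k_e/2,\tag{5}$$
$$e\text{ overloaded}\ \Longrightarrow\ d(e)\ge\lambda.\tag{6}$$

1) Apply Lemma 1 with $\eta=1$. The resulting $d'$ follows $d$, so
$$\sum_eX_ed'(e)=\sum D(s,t)\,d'(s,t)\le\sum_eY_ed'(e).$$
By (5), each term $(X_e-Y_e)d'(e)$ is non-negative. An overloaded edge would give a positive term, since it has $X_e>Y_e$ and $d'(e)\ge\lambda-2^{n^2}>0$. So no edge is overloaded.

2) Here we apply Lemma 1 to only a few clusters of nodes at a time. We may assume that the network is connected. We may also assume that $h_0=\lceil\sqrt\mu\rceil\le n$, since otherwise part 1 applies.

Let $\rho(p,q)=d(p,q)+d(q,p)$. Take a minimum spanning tree of the complete graph with lengths $\rho$. Let its edge lengths be $r_1\le\dots\le r_{n-1}$, and put $S_j=1+r_1+\dots+r_j$. We claim that if $h\ge1$, $0\le j\le n-1-h$ and $6\cdot2^{h^2}S_j\le\lambda$, then
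$$r_{j+h}\le72\cdot2^{h^2}(1+\ell/\epsilon)\,S_j.\tag{7}$$

Call the components of the first $j$ tree edges *clusters*, and those of the first $j+h-1$ tree edges *regions*. There are at least two regions, and each contains at most $h$ clusters. A network edge is *crossing* if it joins different regions. By minimality of the tree, every crossing edge has $\rho(e)\ge r_{j+h}$.

Let $d_0$ be the shortest-path distance obtained from $d$ by making moves within a cluster free. A shortest path needs at most one free move in each cluster. The $d$-length of that move is at most the length of the cluster's tree. Hence $d-S_j\le d_0\le d$, and every $d$-tight triple has $d_0$-excess at most $S_j$.

On each region, regard $d_0$ as a distance between clusters and apply Lemma 1 with $\eta=S_j$. We obtain a distance $d'$ on the nodes of the region that follows $d$, vanishes wherever $d\le1$, and satisfies
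$$|d'-d|\le\xi,\qquad\text{where }\xi=2\cdot2^{h^2}S_j .$$
Set $w'_e=d(e)$ for crossing edges and $w'_e=d'(e)$ for the others.

Let $P$ be a path of $x$ and $Q$ a path of $y$, both from $s$ to $t$. Let $\chi(P)$ and $\chi(Q)$ count their crossing edges. Then
$$w'(P)-w'(Q)\le3\xi\,\big(\chi(P)+\chi(Q)\big).\tag{8}$$
Indeed, if neither path has a crossing edge, then $w'(P)=d'(s,t)\le w'(Q)$. Otherwise, cut both paths at their crossing edges. This gives
$$w'(P)\le d(s,t)+(\chi(P)+1)\xi,\qquad w'(Q)\ge d(s,t)-(\chi(Q)+1)\xi,$$
and (8) follows because $\chi(P)+\chi(Q)\ge1$.

Match the path flows of $x$ and $y$ for each demand, and sum (8) over them. Non-crossing edges contribute $(X_e-Y_e)d'(e)$ to the left side, which is non-negative by (5). Dropping these terms leaves
$$\sum_{e\text{ crossing}}T_e\le0,\qquad\text{where }T_e=(X_e-Y_e)(d(e)-3\xi)-6\xi Y_e .$$
If $d(e)\ge3\xi$, then (5) gives
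$$T_e\ge k_e\big(\epsilon(d(e)-3\xi)/2-6\xi\ell\big).$$
If $d(e)<3\xi$, then $e$ is not overloaded, by (6) and $3\xi\le\lambda$. In that case
$$T_e\ge-k_e\big(3\xi(\ell+\epsilon)+6\xi\ell\big).$$
In both cases $T_e\ge k_e\big(\epsilon d(e)/2-9\xi(\ell+\epsilon)\big)$. Since $k_{\bar e}=k_e$, we obtain
$$T_e+T_{\bar e}\ge k_e\big(\epsilon\rho(e)/2-18\xi(\ell+\epsilon)\big).$$
Some crossing edge must therefore have $\rho(e)\le36\xi(1+\ell/\epsilon)$. This proves (7).

We have $1+\ell/\epsilon\le2^{h_0^2}$. So for $h\le h_0$, (7) yields
$$S_{j+h}\le S_j+hr_{j+h}\le73h_04^{h_0^2}S_j\le2^{9h_0^2}S_j .$$
Start from $S_0=1$ and reach $S_{n-1}$ in $J=\lceil(n-1)/h_0\rceil<2n/h_0$ such steps. Since
$$2^{9h_0^2J}<2^{18nh_0}\le\lambda,$$
the condition $6\cdot2^{h^2}S_j\le\lambda$ holds at every step, by induction. Thus $d(e)\le S_{n-1}<\lambda$ for all $e$, and by (6) no edge is overloaded. ∎

**Corollary 1.** *Take $C_i=C^{\ell_i+\epsilon,\lambda}$. Suppose that an $(\mathcal L,\mathcal E)$-balanced routing exists and that condition 1 or 2 of Theorem 1 holds. Then the solutions are exactly the most efficient $(\mathcal L+\epsilon,\mathcal E)$-balanced routings.*

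*Proof.* All solutions are $(\mathcal L+\epsilon,\mathcal E)$-balanced, and $F=f$ on such routings. ∎

This efficiency property is asserted in [1] with the breakpoint at $\ell$, but it needs the breakpoint at $\ell+\epsilon$. For example, let a demand $\ell+\epsilon$ have a direct edge of capacity 1 and a two-edge detour of large capacity. For $\lambda>2$ the cost $C^{\ell,\lambda}$ sends $\epsilon$ over the detour, although direct routing is $(\ell+\epsilon)$-balanced and has smaller total load.

We now show that no link cost function improves on the exponents of Theorem 1 by more than a constant factor, even for $m=1$.

**Theorem 2.** *There is a constant $c>0$ such that the following hold for all $n\ge69$, all $\ell,\epsilon>0$ and every link cost function $C$.*

1. *If $\sigma(C)\le2^{cn^2}$, then $C$ fails on an acyclic network with at most $n$ nodes.*
2. *If $\sigma(C)\le2^{cn\nu}$, then $C$ fails on a duplex network with symmetric demands and at most $n$ nodes.*

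*Proof.* Put $\alpha=1+\epsilon/\ell$. By Lemma 2 it suffices to construct $\alpha$-traps of sufficient height.

1) Let $s=\lfloor n/69\rfloor$ and $g=4/3$. A *step* is a number $\tau=5(is+j)+h$ with $0\le i,j<s$ and $0\le h<5$. We call $h$ its *phase*. Step $\tau$ uses five nodes, which are shared between steps as follows:

- $a_\tau$ and $a'_\tau$ are indexed by $(h,i)$;
- $b_\tau$ is indexed by $(h,j)$;
- $c_\tau$ and $c'_\tau$ are indexed by $(h,i+j)$.

This additive indexing is in the style of Ruzsa and Szemerédi [10]. Each step has four edges of its own. The edges $a_\tau\to b_\tau$ and $b_\tau\to c_\tau$ have length $2g^\tau$. The edges $a'_\tau\to b_\tau$ and $b_\tau\to c'_\tau$ have length $g^\tau$.

The shortest path from either of $a_\tau,a'_\tau$ to either of $c_\tau,c'_\tau$ passes through $b_\tau$. Indeed, any other path has a middle node indexed by $(h,j^*)$ with $j^*\ne j$. If $j^*>j$, its first edge belongs to the step with indices $(i,j^*,h)$. If $j^*<j$, its second edge belongs to the step with indices $(i+j-j^*,j^*,h)$. In each case that step is at least $\tau+5$, so the edge has length at least $g^{\tau+5}>4g^\tau$.

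For every step $\tau$ except the last, create two demands of volume $\theta^\tau$, where $\theta=1/(3\alpha)$.

- The first has a source with edges to $a_\tau,a_{\tau+1}$ and a sink with edges from $c_\tau,c'_{\tau+1}$.
- The second has a source with edges to $a_\tau,a'_{\tau+1}$ and a sink with edges from $c_\tau,c_{\tau+1}$.

These edges have length 1. Identify sources that have the same neighbours, and likewise sinks.

Let $x$ route both demands through $b_{\tau+1}$, and let $y$ route them through $b_\tau$. Steps $\tau$ and $\tau+1$ have different phases, and a path cannot change phase. The shortest paths in the two phases have lengths $2+4g^\tau$ and $2+3g^{\tau+1}$, which are equal. So $x$ uses shortest paths.

Every edge of a step $\tau\ge1$ has $X_e=\theta^{\tau-1}$ and $Y_e\le2\theta^\tau$, whence $\alpha Y_e<X_e$. Subdivide the two edges of length 2 in step 0 into edges of length 1. The result is an acyclic $\alpha$-trap of height $2g^{5s^2-1}>4^{s^2}$.

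It remains to count nodes. The steps and the subdivision use fewer than $35s$. Apart from the $s-1$ steps after which $i$ changes, $a_\tau$ determines $a_{\tau+1}$ and $c_\tau$ determines $c_{\tau+1}$. So there are at most $12s$ sources and $22s$ sinks. The total is at most $69s\le n$.

2) Let $K$ be as in Lemma 5, and put $s=\lfloor\nu/(2K)\rfloor$.

If $s\le1$, then $\nu<4K$. By Lemma 3, a chain of $\lfloor(n-3)/6\rfloor$ doublers gives an $\alpha$-trap of height at least $2^{n/7}>2^{n\nu/(28K)}$.

If $s\ge2$, then $\mu\ge16$ and $Ks^2\le\mu/4$. Hence $\ell/\epsilon=2^\mu-2\ge2^{Ks^2}$, and the stage of Lemma 5 is an $\alpha$-stage. Chain $J=\lfloor n/(Ks)\rfloor\ge2$ copies of it. The resulting trap has at most $n$ nodes. Since $J\ge n/(2Ks)$ and $s-1\ge\nu/(6K)$, its height exceeds
$$2^{Js(s-1)}\ge2^{n\nu/(12K^2)}. \qquad ∎$$

Corollary 1 and Theorem 2 give the second row of the table in Section 1. For the first row, Theorem 1 with $\epsilon=0$ shows that $\lambda>2^{n^2}$ suffices, and Theorem 2 gives the directed lower bound. The remaining entry is the following.

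**Corollary 2.** *For all $\ell,\epsilon>0$ and $\lambda\ge2$, the cost $C^{\ell,\lambda}$ fails on a duplex network with $O(\sqrt{\log\lambda})$ nodes.*

*Proof.* Take the largest $s\ge2$ with $2Ks^22^{s(s-1)}\le\lambda$. If there is none, $\lambda$ is bounded and a bounded number of doublers suffices. Otherwise, apply Lemma 3 to the stage of Lemma 5, followed by doublers with $\alpha=1+\epsilon/\ell$. The edges created by the first stage have length at most $\lambda$ and satisfy $Y_e<X_e$. Its output has length $2\cdot2^{s(s-1)}$, so by maximality of $s$, $O(s)$ doublers raise the height above $\lambda$. The last assertion of Lemma 2 now applies. ∎

The examples need not be large. The cost of Fortz and Thorup [5] has slopes between 1 and 5000, and twelve doublers give height 8192. That cost therefore fails on a duplex network with 75 nodes, for every $\ell$ and $\epsilon$.

Alonso et al. also value penalties for producing a "best effort" solution when the chosen level cannot be met. A precise form of this aim is that the maximum utilisation should always be within a factor $1+\gamma$ of the least possible, where $0<\gamma\le1$. Our theorems determine when the cost $C(U)=U^p$ achieves this. Let $\ell$ be the least possible maximum utilisation and put $\epsilon=\gamma\ell$. Then $\sigma(C)=(1+\gamma)^{p-1}$, and a multiple of $C$ satisfies the slope assumptions of Theorem 1 with $\lambda=(1+\gamma/3)^{p-1}$. The exponent needed for all capacities and demands is therefore $p=\Theta(n^2/\gamma)$ on directed networks, and
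$$p=\Theta\Big(\frac n\gamma\,\min\big\{n,\sqrt{\log(2+1/\gamma)}\big\}\Big)$$
on duplex networks.
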